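\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\title{Hybrid Copula Estimators for Arbitrary Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{corollary}[condition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[condition]{Example}
\newtheorem{remark}[condition]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\inv}{^{\leftarrow}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
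\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vF}{\bm{F}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\maketitle

\begin{abstract}
The functional central limit theorem for hybrid copula estimators is extended to arbitrary copulas, their singular components included. The limit is given by an explicit piecewise linear derivative. The only obstruction comes from those atoms of the bivariate conditional distributions that do not lie on monotone curves. In their absence, weak convergence holds in the supremum norm on sets of nearly full measure, for every measure with absolutely continuous margins. If there are no atoms at all, as for every copula with a density, it is enough to delete an arbitrarily small set of values from each axis. For nondegenerate estimators, both conditions are necessary. The limit law of the Cram\'er--von Mises statistic follows, and a copula is exhibited for which that statistic has no limit law.
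\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a distribution function $H$ on $\reals^p$, $p \ge 2$, whose margins $F_1,\ldots,F_p$ are continuous, and let $C$ be its copula. Writing $\vF(\vx) = (F_j(x_j))_{j=1}^p$ and $\vF\inv(\vu) = (F_j\inv(u_j))_{j=1}^p$, with $F_j\inv(s) = \inf\{x \in \reals : F_j(x) \ge s\}$, the two functions are linked by
\[
  H = C \circ \vF, \qquad C = H \circ \vF\inv.
\]
Suppose that $H$ and $F_j$ are estimated by random distribution functions $\hat H_n$ and $\hat F_{n,j}$, the latter not necessarily the margins of the former. The \emph{hybrid copula estimator} of \citet{S15} and the associated process are
\[
  \hat C_n = \hat H_n \circ \hat{\vF}_n\inv, \qquad \Cb_n = r_n(\hat C_n - C),
\]
where $0 < r_n \to \infty$. Empirical distribution functions give the empirical copula. Other choices cover parametric margins and missing data.

Theorem~2.3 in \citet{S15} assumes that the joint and marginal estimation errors have weak limits $\alpha \circ \vF$ and $\beta_j \circ F_j$, and that
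\begin{equation}
\label{eq:smooth}
  \partial C/\partial u_j \text{ exists and is continuous on } \{\vu \in [0,1]^p : 0<u_j<1\}
\end{equation}
for every $j$. It provides a linear expansion of $\Cb_n$, uniformly on $[0,1]^p$, and the weak limit $\alpha(\vu) - \sum_j \beta_j(u_j)\, \partial C(\vu)/\partial u_j$. Assumption \eqref{eq:smooth} goes back to \citet{S12}, and it also underlies the differentiability results of \citet{BV13} and \citet{NO23}. Without it, convergence on the whole cube can fail \citep{FRW04,BSV14}.

The closest work beyond \eqref{eq:smooth} is that of \citet{BSV14} on the empirical copula. They assume that the partial derivatives exist and are continuous at Lebesgue-almost every point. They obtain convergence in the hypi-semimetric, in the Lebesgue spaces $L^q$, and uniformly on compact sets of such points. \citet{GNR17} prove convergence of the multilinear version on compact subsets of an open set of continuous differentiability. Two questions are left open by these results.
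\begin{itemize}
\item
The partial derivatives may be discontinuous on a large set, even if $C$ has a bounded density (Example~\ref{ex:ac}). How much of the uniform convergence survives?
\item
A copula with a singular component may put a positive fraction of the observations exactly where it is not differentiable. Statistics of Cram\'er--von Mises type then depend on $\Cb_n$ on a Lebesgue null set. \citet[Example~4.2]{BSV14} compute the finite-dimensional limits on such a set for one mixture model. Is there always a limit, and what is it?
\end{itemize}

We answer both questions for hybrid estimators. The answers depend only on the atoms of the conditional distribution of one coordinate given another. Where there are no atoms, the linear expansion remains true. Where the atoms lie on monotone curves, it is replaced by a piecewise linear one. On the remaining atoms, the process is not even asymptotically tight, provided the estimators are nondegenerate. As a by-product, we confirm a conjecture of \citet{DT24} on the differentiability of completely dependent copulas.

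Section~\ref{sec:main} contains the limit theorem, Theorem~\ref{thm:main}, and its converse, Theorem~\ref{thm:converse}. Section~\ref{sec:examples} treats particular estimators and copulas, and the proofs make up Section~\ref{sec:proofs}.

As for notation, $\lambda$ is Lebesgue measure on the line, $\abs{\vx} = \sum_j \abs{x_j}$, and $\bm e_j$ is the $j$th unit vector. The space $\ell^\infty(S)$ of bounded functions on $S$ carries the supremum norm. The arrow $\dto$ stands for weak convergence to a tight limit, as in \citet{VW96}. Distribution functions are extended to infinite arguments by their limits. We regard $C$ as the distribution function on $\reals^p$ of a random vector $\bm U$ with law $\mu_C$, and we write $C_{jk}$ for the copula of $(U_j,U_k)$.

\section{Main result}
\label{sec:main}

The assumption on the estimators is Condition~2.2 in \citet{S15}; see also Lemma~4.2 there. No assumption is made on $C$.

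\begin{condition}
\label{cond:HF}
The margins of $H$ are continuous, and in $\ell^\infty([-\infty,\infty]^p) \times \ell^\infty([-\infty,\infty])^p$,
\[
  \bigl( r_n(\hat H_n - H);\ (r_n(\hat F_{n,j} - F_j))_{j=1}^p \bigr)
  \dto \bigl( \alpha\circ\vF;\ (\beta_j\circ F_j)_{j=1}^p \bigr),
\]
where $\alpha$ and $\beta_j$ are processes on $[0,1]^p$ and $[0,1]$ with continuous paths.
\end{condition}

Put $\alpha_n = r_n(\hat H_n\circ\vF\inv - C)$ and $\beta_{n,j}(s) = r_n\{\hat F_{n,j}(F_j\inv(s)) - s\}$. Let $\vb_n(\vu) = (\beta_{n,j}(u_j))_{j=1}^p$ and define $\vb(\vu)$ likewise. Then $(\alpha_n,\vb_n) \dto (\alpha,\vb)$.

A subset of $[0,1]^p$, or of $[0,1]^2$, is called \emph{negligible} if there is a Lebesgue null set $N \subset (0,1)$ such that each of its points has a coordinate in $N$. These are the exceptional sets familiar from marginal problems \citep{K84}. The diagonal, for instance, is not negligible. A Borel probability measure on $[0,1]^p$ is \emph{admissible} if it vanishes on negligible sets, that is, if its margins are absolutely continuous on $(0,1)$. The measure of every copula is admissible.

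For $s \in (0,1)$, let $\kappa_j(s,\cdot)$ be the conditional law of $\bm U$ given $U_j = s$. We use a Borel version that is concentrated on $\{\vv \in (0,1)^p : v_j = s\}$ for every $s$. For $\vu \in \reals^p$, define
\[
  \dot C_j(\vu) = \kappa_j\bigl(u_j, \{\vv : v_k \le u_k \text{ for all } k \ne j\}\bigr)
\]
if $0<u_j<1$, and $\dot C_j(\vu) = 0$ otherwise. For $j \ne k$, the set of \emph{atoms} is
\[
  A_{jk} = \bigl\{(s,t) \in (0,1)^2 : \kappa_j(s,\{\vv : v_k = t\}) > 0\bigr\}.
\]
By a \emph{monotone graph} we mean the graph of a nondecreasing or nonincreasing function from $(0,1)$ to $[0,1]$. Lemma~\ref{lem:atoms} provides monotone functions $m_{jk,1}, m_{jk,2}, \ldots$ such that
\begin{equation}
\label{eq:rough}
  R_{jk} = A_{jk} \setminus \textstyle\bigcup_{i \ge 1} \operatorname{graph}(m_{jk,i})
\end{equation}
meets every monotone graph in a negligible set. The points of $R_{jk}$ are the \emph{rough atoms}. Up to negligible sets, $A_{jk}$ and $R_{jk}$ are determined by $C_{jk}$. Put
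\[
  A = \bigcup_{j \ne k} \{\vu \in [0,1]^p : (u_j,u_k) \in A_{jk}\}, \qquad
  R = \bigcup_{j \ne k} \{\vu \in [0,1]^p : (u_j,u_k) \in R_{jk}\}.
\]

An atom $(s,t) \in A_{jk} \setminus R_{jk}$ has the slope $a_{jk}(s,t) = m_{jk,i}'(s)$, where $i$ is the first index with $m_{jk,i}(s) = t$. Set $a_{jk} = 0$ if there is no finite derivative, and at all other points of $[0,1]^2$. For a direction $\vx \in \reals^p$, the slopes are used to break the ties in the definition of $\dot C_j$:
\begin{multline*}
  \dot C_j(\vu;\vx) = \kappa_j\bigl(u_j, \{\vv : \text{for each } k \ne j, \text{ either } v_k < u_k, \\
  \text{or } v_k = u_k \text{ and } a_{jk}(u_j,u_k)\,x_j < x_k\}\bigr),
\end{multline*}
again with the value $0$ if $u_j \in \{0,1\}$. Let $C'(\vu;\cdot)$ be the continuous function on $\reals^p$, if there is one, such that
\begin{equation}
\label{eq:derivative}
  C'(\vu;\vx) = \sum_{j=1}^p \dot C_j(\vu;\vx)\,x_j
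  \quad \text{if } x_k \ne a_{jk}(u_j,u_k)\,x_j \text{ for all } j \ne k.
\end{equation}
This function is piecewise linear. For $\vu \notin A$, it exists and equals $\sum_j \dot C_j(\vu)\,x_j$. We look for sets $S \subset [0,1]^p$ such that
\begin{gather}
\label{eq:repr}
  \sup_{\vu \in S} \bigl| \Cb_n(\vu) - \alpha_n(\vu) - C'(\vu;-\vb_n(\vu)) \bigr| = o_p(1), \\
\label{eq:limit}
  \Cb_n \dto \Cb \text{ in } \ell^\infty(S), \qquad \text{where } \Cb(\vu) = \alpha(\vu) + C'(\vu;-\vb(\vu)).
\end{gather}

\begin{theorem}[Hybrid copula process, arbitrary copula]
\label{thm:main}
Assume Condition~\ref{cond:HF} and let $\eps > 0$.
\begin{enumerate}[(i)]
\item
There is a Borel null set $N \subset (0,1)$ such that $C'(\vu;\cdot)$ exists for all $\vu$ in
\[
  \Uc = ([0,1]\setminus N)^p \setminus R,
\]
and \eqref{eq:repr}--\eqref{eq:limit} hold for every finite set $S \subset \Uc$.
\item
For every admissible measure $\mu$, they hold for some compact set $S \subset \Uc$ with $\mu(S) > 1 - \mu(R) - \eps$. If $\mu(R) = 0$, then also $\Cb_n \dto \Cb$ in $L^q(\mu)$ for $1 \le q < \infty$.
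\item
There is a compact set $K \subset [0,1]$, containing $0$ and $1$, with $\lambda(K) > 1-\eps$, such that \eqref{eq:repr}--\eqref{eq:limit} hold for every compact set $S \subset K^p \setminus A$. On such a set,
\[
  \Cb(\vu) = \alpha(\vu) - \textstyle\sum_{j=1}^p \dot C_j(\vu)\,\beta_j(u_j).
\]
If $A$ is negligible, then $K$ can be chosen so that $S = K^p$ is allowed. Under \eqref{eq:smooth}, one can take $A = \varnothing$ and $K = [0,1]$.
\end{enumerate}
The sets $N$, $K$ and, in (ii), $S$ do not depend on the estimators.
\end{theorem}

The last statement in (iii) is Theorem~2.3 in \citet{S15}.

The sets $R$ and $A$ cannot be dispensed with. Some randomness in the marginal estimators is needed to see this, since for known margins $\Cb_n = \alpha_n$ converges whatever the copula. For given $j \ne k$, call $(s,t) \in (0,1)^2$ \emph{nondegenerate} if the law of $(\beta_j(s),\beta_k(t))$ has support $\reals^2$. Let $\iota_{jk}(s,t) \in [0,1]^p$ have $j$th coordinate $s$, $k$th coordinate $t$, and all other coordinates equal to $1$.

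\begin{theorem}[Converse]
\label{thm:converse}
Assume Condition~\ref{cond:HF} and $\sup_n r_{n+1}/r_n < \infty$.
\begin{enumerate}[(i)]
\item
Suppose that, for all $j \ne k$, the points of $R_{jk}$ outside a negligible set are nondegenerate. If $S$ is a Borel set and $\Cb_n$ is asymptotically tight in $\ell^\infty(S)$, then $S \cap \iota_{jk}(R_{jk})$ is negligible for all $j \ne k$. Consequently,
\[
  \sup\{\mu(S) : S \text{ is Borel and } \Cb_n \text{ converges weakly in } \ell^\infty(S)\}
\]
equals $1$ for all admissible $\mu$ if and only if $R$ is negligible. If $p=2$, the supremum equals $1-\mu(R)$ for every admissible $\mu$.
\item
Suppose that, for all $j \ne k$, the points of $A_{jk}$ outside a negligible set are nondegenerate. Then $\Cb_n$ converges weakly in $\ell^\infty(K^p)$ for compact sets $K \supset \{0,1\}$ of measure arbitrarily close to $1$ if and only if $A$ is negligible.
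\end{enumerate}
\end{theorem}

For the empirical copula of an independent sample, the hypothesis of part~(i) holds for every copula (Example~\ref{ex:estimators}).

\begin{remark}[Scope]
For Lebesgue measure, the $L^q$ statement in Theorem~\ref{thm:main}(ii) requires only Rademacher's theorem and Lemma~\ref{lem:reduction}. The substance of part~(ii) lies in singular measures such as $\mu_C$, which may be carried by the points where $C$ is not differentiable. The converse concerns the supremum norm. We do not claim that $\mu(R)=0$ is necessary for convergence in $L^q(\mu)$, although Example~\ref{ex:rough} shows that it cannot be omitted. For $p \ge 3$, the converse locates the failure on the two-dimensional faces only.
\end{remark}

\begin{remark}[Related ideas]
Nonlinear limits arising from directional derivatives are those of the delta method of \citet{Sh91} and \citet{D93}. Indeed, applied to deterministic sequences, Theorem~\ref{thm:main} says that $(H;F_1,\ldots,F_p) \mapsto H \circ \vF\inv$ is Hadamard directionally differentiable as a map into the spaces listed there, tangentially to the continuous directions in Condition~\ref{cond:HF}. Continuity on products of large sets is the virtual continuity of \citet{VZP14}. That approximate monotonicity and approximate differentiability of a measurable function go together is a classical theme of \citet{Kh27}; Lemma~\ref{lem:monotone} is in the same spirit.
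\end{remark}

Suppose that $\hat H_n$ is the empirical distribution function of $\bm X_1,\ldots,\bm X_n$, and put
\[
  Q_n = \frac{r_n^2}{n} \sum_{i=1}^n \bigl\{ \hat H_n(\bm X_i) - C(\hat{\vF}_n(\bm X_i)) \bigr\}^2.
\]
With empirical margins and $r_n = \sqrt n$, this is the average of $\Cb_n^2$ over the normalized rank vectors. It is the Cram\'er--von Mises statistic of \citet{GRB09} for a simple hypothesis.

\begin{corollary}[Cram\'er--von Mises statistic]
\label{cor:CvM}
Let $(\bm X_i)$ be stationary and ergodic with distribution function $H$. If Condition~\ref{cond:HF} holds and $R$ is negligible, then
\[
  Q_n \dto \int \bigl\{ \alpha(\vu) - C'(\vu;\vb(\vu)) \bigr\}^2 \, d\mu_C(\vu).
\]
If $(\alpha,\vb)$ is centered Gaussian, the limit has the law of $\int \Cb^2\,d\mu_C$.
\end{corollary}

The proofs also describe where a copula is differentiable.

\begin{corollary}[Differentiability]
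\label{cor:diff}
Let $C$ be any copula and let $j \ne k$.
\begin{enumerate}[(a)]
\item
If $\vu \in \Uc \cap (0,1)^p$, then $C'(\vu;\vx)$ is the one-sided derivative of $C$ at $\vu$ in the direction $\vx$.
\item
The set of $(s,t) \in A_{jk}$ at which $\partial C_{jk}(s,t)/\partial s$ exists is negligible.
\item
The set of $(s,t) \in R_{jk}$ at which $C_{jk}$ has both one-sided derivatives with respect to $s$ is negligible.
\end{enumerate}
\end{corollary}

\citet[Theorem~3.5]{DT24} show that if a bivariate copula has continuous conditional distribution functions, then for almost every $s$, the derivative $\partial C(s,t)/\partial s$ exists for all $t$. Part~(b) gives the converse. In particular, if $U_2 = T(U_1)$ for a Borel map $T$, then $\partial C/\partial s$ fails to exist at $(s,T(s))$ for almost every $s$. This proves the conjecture on mutually completely dependent copulas stated after their Theorem~3.8.

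\section{Special cases and examples}
\label{sec:examples}

\begin{example}[Estimators]
\label{ex:estimators}
\citet[Section~3]{S15} checks Condition~\ref{cond:HF} for the empirical copula, for parametric margins, and for data missing completely at random. These verifications make no use of \eqref{eq:smooth}, so Theorem~\ref{thm:main} applies in each case.

For the empirical copula of an independent sample, $(\beta_j(s),\beta_k(t))$ is Gaussian, with the covariance matrix of $\1(U_j \le s)$ and $\1(U_k \le t)$. This matrix is singular only if the indicators are almost surely equal or complementary. Then $s = t = C_{jk}(s,t)$, or else $s+t=1$ and $C_{jk}(s,t) = 0$. Such points lie on two monotone graphs, so Theorem~\ref{thm:converse}(i) always applies. Part~(ii) applies if $C_{jk}(s,s)<s$ and $C_{jk}(s,1-s)>0$ for almost all $s$ and all $j \ne k$.

In the bivariate missing-data model, let $p_X$, $p_Y$ and $p_{XY}$ be the probabilities of observing the first entry, the second entry, and both. The correlation of $\beta_1(s)$ and $\beta_2(t)$ is multiplied by $p_{XY}/\sqrt{p_Xp_Y}$. If partially observed rows have positive probability, this factor is less than one, and every point is nondegenerate.
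\end{example}

\begin{example}[Copulas with a density]
\label{ex:ac}
If the bivariate margins of $C$ are absolutely continuous, then $A$ is negligible. The linear expansion and the usual limit are thus valid uniformly on $K^p$, however irregular the densities. An instance is the density $\1_{B \times B}/\lambda(B) + \1_{B^c \times B^c}/\lambda(B^c)$, where $B \subset [0,1]$ is closed, nowhere dense and of positive measure. \citet[Section~4.1]{BSV14} give this copula as one that violates their condition.
\end{example}

\begin{example}[Mass on curves]
\label{ex:curves}
By Corollary~\ref{cor:diff}(b), $R$ is negligible if each derivative $\partial C_{jk}/\partial s$ exists outside countably many monotone graphs and a negligible set. Since a convex function of one variable has only countably many kinks, this covers the following families in every dimension.
\begin{itemize}
\item
All extreme-value copulas, including the Marshall--Olkin copulas. The kinks of a Pickands function correspond to curves $t = s^c$.
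\item
All Archimedean copulas. If $C_{jk}(s,t) = \psi(\varphi(s)+\varphi(t))$, the kinks of $\varphi$ give a negligible set and those of $\psi$ give decreasing curves.
\end{itemize}
Shuffles of the comonotone copula are covered too. The property is preserved by countable mixtures, because the conditional laws of a mixture of copulas are the mixtures of the conditional laws. The curves may therefore be dense in the square. Corollary~\ref{cor:CvM} applies to all these copulas.

For $C(s,t) = (1-\gamma)st + \gamma\min(s,t)$ with $0<\gamma<1$, the atoms form the diagonal and have slope one. Formula \eqref{eq:derivative} gives
\[
  \Cb(s,s) = \alpha(s,s) - (1-\gamma)s\{\beta_1(s)+\beta_2(s)\} - \gamma\max\{\beta_1(s),\beta_2(s)\},
\]
in agreement with the non-Gaussian limit in \citet[Example~4.2]{BSV14}.
\end{example}

\begin{example}[Sections of an arbitrary copula]
Let $c_1,\ldots,c_p>0$ and let $\mu$ be the image of the uniform law under $s \mapsto (s^{c_1},\ldots,s^{c_p})$. This measure is admissible and its bivariate margins are carried by monotone graphs. Hence $\mu(R)=0$ for every $C$. The process $s \mapsto \Cb_n(s^{c_1},\ldots,s^{c_p})$ therefore always converges weakly in $L^q([0,1])$, and in the supremum norm on compact sets of measure arbitrarily close to one.
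\end{example}

\begin{example}[No limit law]
\label{ex:rough}
Let $T(s)$ be obtained from $s \in (0,1)$ by flipping the binary digits in the positions $i$ with $4^l < i \le 4^{l+1}$, $l = 1,3,5,\ldots$ The map $T$ preserves Lebesgue measure. Let $C$ be the copula of $(U_1,T(U_1))$ and let $\hat C_n$ be the empirical copula of an independent sample. Then neither $Q_n$ nor $\int \Cb_n^2\,d\mu_C$ converges in distribution: each has two different subsequential limit laws. In particular, $\Cb_n$ has no weak limit in $L^2(\mu_C)$, and $R$ is not negligible. The calculation is in Section~\ref{sec:proofs}.
\end{example}

\section{Proofs}
\label{sec:proofs}

For $\vu \in [0,1]^p$ and $\vx \in \reals^p$, let $\vx^{\vu}$ have the coordinates $x_j^{\vu} = x_j\1(0<u_j<1)$. For $h>0$, put
\[
  D_h(\vu;\vx) = h^{-1}\{C(\vu + h\vx^{\vu}) - C(\vu)\}.
\]
The Lipschitz property of copulas gives
\begin{equation}
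\label{eq:Lip}
  D_h(\vu;\bm 0) = 0, \qquad \abs{D_h(\vu;\vx) - D_h(\vu;\bm y)} \le \abs{\vx - \bm y}.
\end{equation}
Conditioning on $U_j$ gives, for all $\vw \in \reals^p$,
\begin{equation}
\label{eq:disint}
  C(\vw) = \int_{-\infty}^{w_j} \dot C_j(w_1,\ldots,w_{j-1},s,w_{j+1},\ldots,w_p)\,ds.
\end{equation}

We use the following result of \citet[Lemma~4.4]{S15}, which does not involve the copula. Under Condition~\ref{cond:HF}, $\beta_j(0)=\beta_j(1)=0$ almost surely, and
\begin{equation}
\label{eq:Vervaat}
  \sup_{s \in [0,1]} \bigl| r_n\{F_j(\hat F_{n,j}\inv(s)) - s\} + \beta_{n,j}(s) \bigr| = o_p(1).
\end{equation}
The first lemma isolates the part of the argument in that paper which needs no smoothness.

\begin{lemma}
\label{lem:reduction}
Under Condition~\ref{cond:HF}, uniformly in $\vu \in [0,1]^p$,
\[
  \Cb_n(\vu) = \alpha_n(\vu) + D_{1/r_n}(\vu;-\vb_n(\vu)) + o_p(1).
\]
\end{lemma}

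\begin{proof}
Let $W_n = r_n(\hat H_n - H)$ and $\bm\xi_n = \vF\circ\hat{\vF}_n\inv$. Then
\[
  \Cb_n(\vu) = W_n(\hat{\vF}_n\inv(\vu)) + r_n\{C(\bm\xi_n(\vu)) - C(\vu)\}.
\]
As $\alpha_n = W_n\circ\vF\inv$ and $\vF\circ\vF\inv$ is the identity, the continuous mapping theorem yields $\norm{W_n - \alpha_n\circ\vF}_\infty = o_p(1)$. The first term is thus $\alpha_n(\bm\xi_n(\vu)) + o_p(1)$, uniformly in $\vu$. By \eqref{eq:Vervaat} and the asymptotic equicontinuity of $\alpha_n$, it is $\alpha_n(\vu) + o_p(1)$. The second term differs from $D_{1/r_n}(\vu;-\vb_n(\vu))$ by at most
\[
  \abs{r_n\{\bm\xi_n(\vu) - \vu\} + \vb_n(\vu)} + \textstyle\sum_j \{\abs{\beta_{n,j}(0)} + \abs{\beta_{n,j}(1)}\},
\]
which is $o_p(1)$ uniformly in $\vu$.
\end{proof}

When a pair $j \ne k$ is fixed, we write $\pi$ for the law of $(U_j,U_k)$ and $g(s,t) = \kappa_j(s,\{\vv : v_k \le t\})$. The functions $g(s,t)$ and $g(s,t-)$ are jointly Borel, so $A_{jk}$ is a Borel set.

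\begin{lemma}
\label{lem:atoms}
Let $E \subset A_{jk}$ be a Borel set.
\begin{enumerate}[(a)]
\item
The following are equivalent: $E$ is negligible; $\pi(E)=0$; the projection of $E$ on the first axis is a null set.
\item
There are monotone functions $m_{jk,i}$ for which the set \eqref{eq:rough} meets every monotone graph in a negligible set. That set is unique up to a negligible set.
\item
If $E$ is not negligible, there are a compact set $B \subset (0,1)$ with $\lambda(B)>0$, a continuous map $T : B \to (0,1)$ with graph in $E$, and numbers $c_1<c_2$ in $(0,1)$ such that
\begin{equation}
\label{eq:gap}
  g(s,T(s)-) \le c_1 < c_2 \le g(s,T(s)), \qquad s \in B.
\end{equation}
Moreover, \eqref{eq:gap} implies that the level sets of $T$ are null sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\pi(E) = \int_0^1 \kappa_j(s,\{\vv : (s,v_k) \in E\})\,ds$, and the integrand is positive precisely on the projection of $E$. So the last two properties are equivalent. The third implies the first, and the first implies the second because $\pi$ has uniform margins.

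(b) The class of countable unions $\Gamma$ of monotone graphs is closed under countable unions. Hence $\pi(A_{jk}\cap\Gamma)$ attains its supremum over this class. For a maximizer $\Gamma$, the set $A_{jk}\setminus\Gamma$ meets each monotone graph in a $\pi$-null set, and (a) applies. For uniqueness, note that the difference of two sets with the stated property is covered by countably many monotone graphs.

(c) For rationals $0<c_1<c_2<1$, let $T(s) = \inf\{t : g(s,t) \ge c_2\}$ and consider the Borel set of all $s$ such that $(s,T(s)) \in E$ and $g(s,T(s)-) \le c_1$. These countably many sets cover the projection of $E$, so one of them has positive measure. By Lusin's theorem, it has a compact subset $B$ of positive measure on which $T$ is continuous. Finally, $0 = \Prob(U_k = t) \ge (c_2-c_1)\,\lambda\{s \in B : T(s) = t\}$ for every $t$.
\end{proof}

The next lemma is the main step towards Theorem~\ref{thm:main}. Each point is labelled with the curves on which it lies. Continuity of the labelled conditional laws then forces the atoms to move along their curves.

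\begin{lemma}
\label{lem:directional}
There is a Borel null set $N \subset (0,1)$ such that, for all $\vu \in ([0,1]\setminus N)^p\setminus R$, the function $C'(\vu;\cdot)$ exists and $D_h(\vu;\cdot) \to C'(\vu;\cdot)$ locally uniformly as $h \downarrow 0$.
\end{lemma}

\begin{proof}
Fix $j$. For $\vv \in (0,1)^p$ and $k \ne j$, let $\ell_k(\vv)$ be the first index $i \ge 1$ with $m_{jk,i}(v_j) = v_k$, or $0$ if there is none. Let $\tilde\kappa_j(s)$ be the image of $\kappa_j(s,\cdot)$ under $\vv \mapsto (\vv,(\ell_k(\vv))_{k \ne j})$. It is a law on the Polish space $[0,1]^p\times\{0,1,2,\ldots\}^{p-1}$, the second factor being discrete. The map $s \mapsto \tilde\kappa_j(s)$ is Borel for the weak topology. By Lusin's theorem, countably many compact subsets of $(0,1)$, on each of which this map is continuous, cover almost all of $(0,1)$. By Lebesgue's theorems on density and on monotone functions, there is a Borel null set $N_j \subset (0,1)$ such that every $s \in (0,1)\setminus N_j$ has two properties:
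\begin{itemize}
\item it belongs to one of these compact sets and is a density point of it;
\item all the functions $m_{jk,i}$ have a finite derivative at $s$.
\end{itemize}
Let $N = \bigcup_j N_j$ and fix $\vu \in ([0,1]\setminus N)^p\setminus R$. We claim that, for each $j$,
\begin{equation}
\label{eq:gradient}
  \partial D_h(\vu;\vx)/\partial x_j \to \dot C_j(\vu;\vx) \quad \text{in } L^1_{\mathrm{loc}}(\reals^p,d\vx), \qquad h \downarrow 0.
\end{equation}

If $u_j \in \{0,1\}$, both sides vanish. Otherwise, write $s = u_j$ and let $G$ be the compact set associated with $s$ above. By \eqref{eq:disint}, the left-hand side equals $\dot C_j(\vu + h\vx^{\vu})$ for almost every $\vx$. Fix $\vx$ outside the hyperplanes excluded in \eqref{eq:derivative}. Let $h_n \downarrow 0$ be any sequence such that $s_n = s + h_nx_j \in G$. By Skorokhod's representation theorem, there are random elements $(\bm V^n,\bm L^n)$ and $(\bm V,\bm L)$, with laws $\tilde\kappa_j(s_n)$ and $\tilde\kappa_j(s)$, such that $(\bm V^n,\bm L^n) \to (\bm V,\bm L)$ almost surely. In particular, $\bm L^n = \bm L$ eventually. We have
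\[
  \dot C_j(\vu + h_n\vx^{\vu}) = \E \prod_{k \ne j} \1(V_k^n \le u_k + h_nx_k^{\vu}).
\]
On the event $V_k \ne u_k$, the $k$th factor tends to $\1(V_k<u_k)$. Suppose the event $V_k = u_k$ has positive probability. Then $(s,u_k) \in A_{jk}\setminus R_{jk}$ and $x_k^{\vu} = x_k$. On that event, $L_k$ is the index $i \ge 1$ that defines $a_{jk}(s,u_k)$. Eventually $L_k^n = i$, and thus
\[
  V_k^n = m_{jk,i}(s_n) = u_k + h_n\,a_{jk}(s,u_k)\,x_j + o(h_n).
\]
On that event, the $k$th factor therefore tends to $\1\{a_{jk}(s,u_k)\,x_j < x_k\}$. By dominated convergence, $\dot C_j(\vu + h_n\vx^{\vu}) \to \dot C_j(\vu;\vx)$. We have shown that, for almost every $\vx$,
\[
  \abs{\dot C_j(\vu + h\vx^{\vu}) - \dot C_j(\vu;\vx)}\;\1_G(s + hx_j) \to 0, \qquad h \downarrow 0.
\]
Since $s$ is a density point of $G$, the indicator tends to $1$ in $L^1_{\mathrm{loc}}(d\vx)$. All functions involved are bounded by $1$, and \eqref{eq:gradient} follows.

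By \eqref{eq:Lip} and the Arzel\`a--Ascoli theorem, the family $D_h(\vu;\cdot)$ is relatively compact for locally uniform convergence. By \eqref{eq:gradient}, any limit point $f$ as $h \downarrow 0$ has the weak gradient $(\dot C_j(\vu;\cdot))_{j=1}^p$. As $f(\bm 0)=0$, the limit point is unique. The excluded hyperplanes divide $\reals^p$ into finitely many open convex cones, on each of which the gradient is constant. The origin is in the closure of each cone, so $f(\vx) = \sum_j \dot C_j(\vu;\vx)\,x_j$ there. Hence $f = C'(\vu;\cdot)$.
\end{proof}

Call a compact set $K \subset [0,1]$ \emph{regular} if there is a Borel set $G$, with $K\cap(0,1) \subset G \subset (0,1)$, such that the restriction to $G$ of each map $s \mapsto \kappa_j(s,\cdot)$ is weakly continuous and, for every $\delta>0$,
\begin{equation}
\label{eq:regular}
  \sup_{s \in K\cap[\delta,1-\delta]} \lambda([s-h,s+h]\setminus G) = o(h), \qquad h \downarrow 0.
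\end{equation}

\begin{lemma}
\label{lem:linear}
Let $K$ be regular, let $S \subset K^p\setminus A$ be compact, and let $\delta, M>0$. As $h \downarrow 0$, uniformly in $\vu \in S$ and $\abs{\vx} \le M$,
\[
  \Bigl| D_h(\vu;\vx) - \sum_{j=1}^p \dot C_j(\vu)\,x_j \Bigr|
  \le \sum_{j=1}^p \abs{x_j}\,\1(u_j \notin [\delta,1-\delta]) + o(1).
\]
\end{lemma}

\begin{proof}
Change the coordinates one at a time and use \eqref{eq:disint}. The difference on the left becomes
\[
  \sum_{j=1}^p \int_0^{x_j^{\vu}} \bigl\{ \dot C_j\bigl(\vu + h(x_1^{\vu},\ldots,x_{j-1}^{\vu},y,0,\ldots,0)\bigr) - \dot C_j(\vu) \bigr\}\,dy.
\]
The $j$th term is always bounded by $\abs{x_j}$. It remains to consider this term on the compact set $S_j = \{\vu \in S : \delta \le u_j \le 1-\delta\}$.

If $\vu \in S_j$, then $u_j \in G$ and $\kappa_j(u_j,\{\vv : v_k = u_k\}) = 0$ for all $k \ne j$. By weak continuity, the restriction of $\dot C_j$ to $\{\vw \in \reals^p : w_j \in G\}$ is continuous at $\vu$. Compactness of $S_j$ then gives
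\[
  \omega(\eta) := \sup\{\abs{\dot C_j(\vw) - \dot C_j(\vu)} : \vu \in S_j,\ w_j \in G,\ \abs{\vw-\vu} \le \eta\} \to 0, \qquad \eta \downarrow 0.
\]
On $S_j$, the $j$th term is bounded by $M\omega(hM) + h^{-1}\lambda([u_j-hM,u_j+hM]\setminus G)$. This tends to zero uniformly, by \eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N$ from Lemma~\ref{lem:directional}. If $\vu \in \Uc$ or $\vu \notin A$, then $C'(\vu;\cdot)$ is positively homogeneous and has Lipschitz constant one. The map $(a,\bm b) \mapsto a + C'(\cdot\,;-\bm b(\cdot))$ is therefore Lipschitz for the supremum norms, and \eqref{eq:repr} implies \eqref{eq:limit}.

(i) and (ii). For $\vu \in \Uc$, define
\[
  \Delta_m(\vu) = \sup\{\abs{D_h(\vu;\vx) - C'(\vu;\vx)} : 0<h \le 1/m,\ \abs{\vx} \le 1\}.
\]
These functions are Borel, since rational $h$ and $\vx$ suffice. They are bounded by $2$ and decrease to zero. Note that $D_h(\vu;\vx) = M D_{hM}(\vu;\vx/M)$. If $r_n \ge mM$ and $\sup_{\vu}\abs{\vb_n(\vu)} \le M$, it follows that
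\begin{equation}
\label{eq:bound}
  \abs{D_{1/r_n}(\vu;-\vb_n(\vu)) - C'(\vu;-\vb_n(\vu))} \le M\Delta_m(\vu), \qquad \vu \in \Uc.
\end{equation}
As $\sup_{\vu}\abs{\vb_n(\vu)} = O_p(1)$, Lemma~\ref{lem:reduction} gives \eqref{eq:repr} for every $S \subset \Uc$ on which $\Delta_m \to 0$ uniformly. This covers finite sets. If $\mu$ is admissible, then $\mu(\Uc) = 1-\mu(R)$, and Egorov's theorem and inner regularity provide the compact set in (ii).

If $\mu(R)=0$, then $\norm{\Delta_m}_{L^q(\mu)} \to 0$. By \eqref{eq:bound}, the remainder in \eqref{eq:repr} is $o_p(1)$ in $L^q(\mu)$. The map above is also Lipschitz from the bounded Borel functions into $L^q(\mu)$, whence $\Cb_n \dto \Cb$ in that space.

(iii). Let $K$ be regular and let $S \subset K^p\setminus A$ be compact. By Lemmas~\ref{lem:reduction} and~\ref{lem:linear}, for every $\delta>0$ the supremum in \eqref{eq:repr} is at most
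\[
  \sum_{j=1}^p \sup_{s \notin [\delta,1-\delta]} \abs{\beta_{n,j}(s)} + o_p(1).
\]
The limit $\beta_j$ is continuous and vanishes at $0$ and $1$. Letting $n \to \infty$ and then $\delta \downarrow 0$, as in \citet{S12}, we obtain \eqref{eq:repr}.

It remains to find regular sets. By Lusin's theorem, all the $\kappa_j$ are weakly continuous on some compact set $G \subset (0,1)$ with $\lambda(G)>1-\eps$. For almost every $s \in G$, we have $m\,\lambda([s-1/m,s+1/m]\setminus G) \to 0$ as $m \to \infty$. By Egorov's theorem, the convergence is uniform on a compact set $K_0 \subset G$ with $\lambda(K_0)>1-\eps$, and $K_0$ can be taken disjoint from any given null set. Then $K = K_0\cup\{0,1\}$ is regular. If $A$ is negligible, we can thus arrange that $K^p\cap A = \varnothing$.

Under \eqref{eq:smooth}, for each $u_j \in (0,1)$, the derivative $\partial C/\partial u_j$ is a continuous distribution function in the other variables, and it depends continuously on $u_j$. Use it to define $\kappa_j$. Then $A = \varnothing$, and $[0,1]$ is regular with $G = (0,1)$.
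\end{proof}

We turn to the converse. Fix $j \ne k$ and identify $\vz = (s,t) \in (0,1)^2$ with $\iota_{jk}(s,t)$. Put $d_h^\pm(\vz) = \pm D_h(\vz;\pm\bm e_j)$. These functions are continuous in $(h,\vz)$, and for $h<\min(s,1-s)$,
\[
  d_h^+(s,t) = \frac1h\int_s^{s+h} g(y,t)\,dy, \qquad d_h^-(s,t) = \frac1h\int_{s-h}^s g(y,t)\,dy.
\]
We show that tightness makes these averages equicontinuous, and that equicontinuity along a graph of atoms forces monotonicity.

\begin{lemma}
\label{lem:equi}
Assume Condition~\ref{cond:HF} and $\rho = \sup_n r_{n+1}/r_n<\infty$. Let $\Cb_n$ be asymptotically tight in $\ell^\infty(S)$, where $S \subset (0,1)^2$, and let $\vz_0 \in S$ be nondegenerate. For every $\eps>0$, there are $h_0>0$ and a neighbourhood $V$ of $\vz_0$ such that
\[
  \abs{d_h^\pm(\vz) - d_h^\pm(\vz_0)} \le \eps, \qquad \vz \in S\cap V,\ 0<h \le h_0.
\]
\end{lemma}

\begin{proof}
Let $\eta = \eps/(8\rho)$ and fix $y \in [-1,1]$. For an open neighbourhood $V \subset (0,1)^2$ of $\vz_0$, let $E_n$ be the event that
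\[
  \sup_{(s,t) \in V} \{\abs{\beta_{n,j}(s)+y} + \abs{\beta_{n,k}(t)}\} < \eta
  \quad\text{and}\quad
  \sup_{\vz,\vz' \in V} \abs{\alpha_n(\vz) - \alpha_n(\vz')} < \eta.
\]
By nondegeneracy and continuity of the paths, we can choose $V$ so small that the same event for $(\alpha,\vb)$ has probability $\tau>0$. The event is defined by an open set, so $\liminf_n \Prob_*(E_n) \ge \tau$.

By asymptotic tightness \citep[Theorem~1.5.6]{VW96}, $S$ has a finite partition such that the outer probability that $\Cb_n$ oscillates by more than $\eta$ on some cell has limit superior less than $\tau$. For each large $n$, there is therefore an outcome in $E_n$ at which these oscillations and the remainder in Lemma~\ref{lem:reduction} are all at most $\eta$. At that outcome, by \eqref{eq:Lip},
\[
  \abs{\Cb_n(\vz) - \alpha_n(\vz) - D_{1/r_n}(\vz;y\bm e_j)} \le 2\eta, \qquad \vz \in V.
\]
Hence, for all large $n$ and all $\vz,\vz' \in V$ in the same cell,
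\[
  \abs{D_{1/r_n}(\vz;y\bm e_j) - D_{1/r_n}(\vz';y\bm e_j)} \le 6\eta.
\]
This inequality is deterministic. By continuity, it extends to $\vz' = \vz_0$ if $\vz_0$ is in the closure of the cell. Shrink $V$ so that it meets only such cells.

Do this for each $y$ in a finite $\eta$-net of $[-1,1]$ and use \eqref{eq:Lip}. We obtain a neighbourhood $V$ and an index $n_0$ such that
\[
  \abs{D_{1/r_n}(\vz;y\bm e_j) - D_{1/r_n}(\vz_0;y\bm e_j)} \le 8\eta, \qquad \vz \in S\cap V,\ \abs{y} \le 1,\ n \ge n_0.
\]
Given $h \le 1/r_{n_0}$, let $n \ge n_0$ be the largest index with $r_n \le 1/h$. Then $y = hr_n \in (1/\rho,1]$ and $d_h^\pm(\vz) = \pm y^{-1}D_{1/r_n}(\vz;\pm y\bm e_j)$. The bound $8\rho\eta = \eps$ follows.
\end{proof}

\begin{lemma}
\label{lem:monotone}
Let $B$, $T$, $c_1$, $c_2$ be as in Lemma~\ref{lem:atoms}(c). Put $\theta = (c_2-c_1)/5$ and $f_h^\pm(s) = d_h^\pm(s,T(s))$. Suppose that, for some $h_0>0$ and for both signs,
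\begin{equation}
\label{eq:osc}
  \abs{f_h^\pm(s) - f_h^\pm(s')} \le \theta, \qquad s,s' \in B,\ 0<h \le h_0.
\end{equation}
Then $\abs{f_h^+ - f_h^-} \ge \theta$ on $B$ for all small $h$, and the graph of $T$ meets some monotone graph in a set that is not negligible.
\end{lemma}

\begin{proof}
Let $s_0 \in B$ be a density point and put $I_h = [s_0-h,s_0+h]$. Choose $h_1 \le h_0$, smaller than the distance from $B$ to $\{0,1\}$, such that $\lambda(I_h\setminus B) \le \theta h$ for all $h \le h_1$. Fix such an $h$.

Let $s_*$ and $s^*$ minimize and maximize $T$ on $B\cap I_h$. The level sets of $T$ being null, $T(s_*)<T(y) \le T(s^*)$ for almost every $y \in B\cap I_h$. For these $y$, \eqref{eq:gap} gives
\[
  g(y,T(s_*)) \le c_1, \qquad g(y,T(s^*)) \ge c_2.
\]
For each $s \in I_h$, one of the intervals $[s-h,s]$ and $[s,s+h]$ lies in $I_h$. Therefore $\min_\pm f_h^\pm(s_*) \le c_1+\theta$ and $\max_\pm f_h^\pm(s^*) \ge c_2-\theta$. By \eqref{eq:osc},
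\begin{equation}
\label{eq:separation}
  \min_\pm f_h^\pm(s) \le c_1+2\theta < c_1+3\theta \le \max_\pm f_h^\pm(s), \qquad s \in B,\ 0<h \le h_1.
\end{equation}
This proves the first assertion.

The difference $f_h^+(s) - f_h^-(s)$ is continuous on $(0,h_1]\times B$ and never vanishes. Its sign is therefore independent of $h$ and locally constant in $s$. Choose $\delta \le h_1/2$ such that the sign is constant on $B' = B\cap I_\delta$, a set of positive measure. Suppose it is negative. For $s<s'$ in $B'$ and $h = s'-s$, \eqref{eq:separation} gives $f_h^+(s)<f_h^-(s')$, that is,
\[
  \int_s^{s'} g(y,T(s))\,dy < \int_s^{s'} g(y,T(s'))\,dy.
\]
As $g(y,\cdot)$ is nondecreasing, $T(s)<T(s')$. If the sign is positive, the inequalities are reversed. In both cases, $T$ is monotone on $B'$, and its restriction to $B'$ extends to a monotone function on $(0,1)$. The graph of this restriction is not negligible, by Lemma~\ref{lem:atoms}(a).
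\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i). Fix $j \ne k$ and let $S'$ be the set of $\vz \in (0,1)^2$ with $\iota_{jk}(\vz) \in S$. Suppose $S'\cap R_{jk}$ is not negligible. Remove a negligible Borel set containing its degenerate points, and apply Lemma~\ref{lem:atoms}(c) to the rest. Let $s_0 \in B$ be a density point, and apply Lemma~\ref{lem:equi} to $S'$ at $(s_0,T(s_0))$ with $\eps = (c_2-c_1)/10$. As $T$ is continuous, \eqref{eq:osc} holds once $B$ is replaced by its intersection with a small closed interval centered at $s_0$. Lemma~\ref{lem:monotone} then contradicts the defining property of $R_{jk}$. This proves the first statement.

By Theorem~\ref{thm:main}(ii), the supremum is at least $1-\mu(R)$. In particular, it is $1$ if $R$ is negligible. If $R$ is not negligible, then $\pi(R_{jk})>0$ for some pair $j \ne k$. The image of $\pi$ under $\iota_{jk}$ is admissible, and for this measure the supremum is at most $1-\pi(R_{jk})$. If $p=2$, then $R = \iota_{12}(R_{12})\cup\iota_{21}(R_{21})$, so the supremum is at most $1-\mu(R)$ for every admissible $\mu$.

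(ii). Sufficiency is Theorem~\ref{thm:main}(iii). Conversely, let $\Cb_n$ converge weakly in $\ell^\infty(K^p)$ and fix $j \ne k$. It suffices to show that $K^2\cap A_{jk}$ is negligible, for then $\pi(A_{jk}) \le 2\{1-\lambda(K)\}$, which can be made arbitrarily small.

Suppose the contrary. Remove the degenerate points as before and apply Lemma~\ref{lem:atoms}(c). Only countably many points of $K$ are isolated in $K$ from the left or from the right, and the level sets of $T$ are null. So there is a density point $s_0 \in B$ such that $t_0 = T(s_0)$ is a limit of points of $K$ from both sides. Lemma~\ref{lem:equi} at $(s_0,t_0)$ gives $t<t_0<t'$ in $K$ such that
\[
  d_h^+(s_0,t') - d_h^+(s_0,t) \le (c_2-c_1)/2
\]
for all small $h$. But for $y \in B$ near $s_0$, we have $t<T(y)<t'$ and hence $g(y,t') - g(y,t) \ge c_2-c_1$. Since $s_0$ is a density point, the left-hand side has limit inferior at least $c_2-c_1$ as $h \downarrow 0$. This is a contradiction.
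\end{proof}

The last lemma serves for both Example~\ref{ex:rough} and Corollary~\ref{cor:CvM}.

\begin{lemma}
\label{lem:CvM}
Assume Condition~\ref{cond:HF}, with $\hat H_n$ the empirical distribution function of a stationary ergodic sequence from $H$. Let $f(\vu;\vx)$ be Borel and have Lipschitz constant one in $\vx$. Suppose that, along a subsequence, $D_{1/r_n}(\cdot\,;\vx) \to f(\cdot\,;\vx)$ in $L^2(\mu_C)$ for every $\vx$. Then, along this subsequence,
\[
  Q_n \dto \int \{\alpha - f(\cdot\,;\vb)\}^2\,d\mu_C, \qquad
  \int \Cb_n^2\,d\mu_C \dto \int \{\alpha + f(\cdot\,;-\vb)\}^2\,d\mu_C.
\]
\end{lemma}

\begin{proof}
Let $\nu_n$ be the empirical measure of the vectors $\bm U_i = \vF(\bm X_i)$. For bounded Borel functions $a$ and $\bm b$ on $[0,1]^p$, with values in $\reals$ and $\reals^p$, put
\[
  \Psi_n(a,\bm b) = \norm{a - D_{1/r_n}(\cdot\,;\bm b)}_{L^2(\nu_n)}, \qquad
  \Psi(a,\bm b) = \norm{a - f(\cdot\,;\bm b)}_{L^2(\mu_C)}.
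\]
Almost surely, $\bm U_i \in (0,1)^p$ and $\bm X_i = \vF\inv(\bm U_i)$, so that $Q_n = \Psi_n(\alpha_n,\vb_n)^2$.

Fix $(a,\bm b)$. Approximating $\bm b$ uniformly by functions with finitely many values shows that $D_{1/r_n}(\cdot\,;\bm b) - f(\cdot\,;\bm b) \to 0$ in $L^2(\mu_C)$. Since $\nu_n$ has mean $\mu_C$, the $L^2(\nu_n)$ norm of this difference is $o_p(1)$. By the ergodic theorem, $\Psi_n(a,\bm b) \to \Psi(a,\bm b)$ in probability.

The maps $\Psi_n$ and $\Psi$ have Lipschitz constant one for the norm $\sup\abs{a} + \sup\abs{\bm b}$. Given $\delta>0$, weak convergence provides finitely many continuous pairs $(a,\bm b)$ such that, for large $n$, $(\alpha_n,\vb_n)$ is within $\delta$ of one of them with inner probability at least $1-\delta$. It follows that $\Psi_n(\alpha_n,\vb_n) = \Psi(\alpha_n,\vb_n) + o_p(1) \dto \Psi(\alpha,\vb)$. For the second limit, replace $\nu_n$ by $\mu_C$, evaluate at $(-\alpha_n,-\vb_n)$, and use Lemma~\ref{lem:reduction}.
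\end{proof}

\begin{proof}[Details for Example~\ref{ex:rough}]
For $l \ge 1$, put $\delta = 2^{-4^l}$ and $n = \delta^{-4}$, so that $1/r_n = \delta^2$. Up to null sets, $T$ permutes the dyadic intervals of length $\delta$. Suppose it maps $[a,a+\delta]$ onto $[b,b+\delta]$. On the first interval, $T(s)-b$ is within $\delta^4$ of $s-a$ if $l$ is even, and of $a+\delta-s$ if $l$ is odd. On the product of the two intervals, $C(s,t) - C(a,b)$ is therefore within $\delta^4$ of
\[
  \min(s-a,t-b) \quad\text{or}\quad \max(s-a+t-b-\delta,0),
\]
respectively. Fix $\vx \in \reals^2$. For $s$ outside a set of measure $O(\delta)$, the point $(s,T(s)) + \delta^2\vx$ lies in the same square as $(s,T(s))$. Hence, in $L^2(\mu_C)$,
\[
  D_{1/r_n}(\cdot\,;\vx) \to
  \begin{cases}
    \min(x_1,x_2) & \text{along even } l, \\
    \max(x_1+x_2,0) & \text{along odd } l.
  \end{cases}
\]
The process $(\alpha,\vb)$ is centered Gaussian and thus symmetric. By Lemma~\ref{lem:CvM}, both statistics converge in distribution along the two subsequences, to
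\[
  Y_0 = \int \max(\alpha-\beta_1,\alpha-\beta_2)^2\,d\mu_C
  \quad\text{and}\quad
  Y_1 = \int \min(\alpha,\alpha-\beta_1-\beta_2)^2\,d\mu_C.
\]

For a centered Gaussian pair, the maximum and the minimum both have a second moment equal to the average of the two variances. At $(s,t)$, the variances of $\alpha-\beta_1$, $\alpha-\beta_2$, $\alpha$ and $\alpha-\beta_1-\beta_2$ are of the form $c(1-c)$, with $c$ equal to
\[
  s-C(s,t), \qquad t-C(s,t), \qquad C(s,t), \qquad s+t-C(s,t),
\]
respectively. The map $T$ leaves the first four digits unchanged. For $t = T(s)$, the four numbers $s$, $t$, $C(s,t)$ and $s+t-C(s,t)$ therefore lie in one dyadic interval of length $1/16$. We find
\[
  \E Y_0 \le \frac1{16}, \qquad \E Y_1 \ge \int_0^1 s(1-s)\,ds - \frac1{16} = \frac5{48} > \frac1{16}.
\]
The two limit laws are different.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CvM}]
As $R$ is negligible, $\mu_C(\Uc) = 1$. By Lemma~\ref{lem:directional} and dominated convergence, Lemma~\ref{lem:CvM} applies along the full sequence, with $f = C'$ on $\Uc$ and $f=0$ elsewhere. In the Gaussian case, $(\alpha,\vb)$ and $(-\alpha,-\vb)$ have the same law.
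\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
Part~(a) is contained in Lemma~\ref{lem:directional}. Let $E$ be the set in (b) or in (c); it is Borel because $d_h^\pm(\vz)$ is continuous in $(h,\vz)$. Suppose $E$ is not negligible. Apply Lemma~\ref{lem:atoms}(c), and use the notation of Lemma~\ref{lem:monotone}. The limits $f^\pm = \lim_{h \downarrow 0} f_h^\pm$ exist on $B$. By Egorov's and Lusin's theorems, we may replace $B$ by a compact subset of positive measure on which $\abs{f_h^\pm - f^\pm} \le \theta/3$ for all $h$ below some $h_0>0$, and on which $f^+$ and $f^-$ each oscillate by at most $\theta/3$. Then \eqref{eq:osc} holds. In case~(b), the first conclusion of Lemma~\ref{lem:monotone} contradicts $f^+ = f^-$. In case~(c), the second conclusion contradicts the defining property of $R_{jk}$.
\end{proof}

\end{document}
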